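\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bX}{\overline{X}}
\newcommand{\bF}{\overline{F}}

\title{Condensation of the optimal allocation in congested environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many agents learn to time-share a few resources optimally, what allocation have they learned? We answer this question for $N$ agents and $M$ resources with bounded, independent random valuations. If the valuations have a log-concave distribution function and positive density at their maximum, the welfare-maximizing allocation condenses: all but $O(M)$ agents use one and the same resource, however large $N$ is. For general distributions with positive density at the maximum, we give a criterion that decides between condensation and its absence, apart from a boundary case. In the condensed phase we find the limit laws of the remaining loads and of the optimal welfare whenever $M=o(N)$. For fixed $M$ we also find the limit law of the sub-optimality gap, which is of order $N^{-2}$.

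keywords: Congestion games, welfare maximization, random assignment, condensation, phase transition.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider $N$ agents, each of which must use one of $M\ll N$ resources. Agents on the same resource take turns, so each receives its own valuation of that resource divided by the load. Boyarski, Leshem and Krishnamurthy \cite{BLK} proved that non-communicating agents can learn the welfare-maximizing allocation of this game with poly-logarithmic regret. Their valuations are independent continuous random variables, a fact they use only to make the optimum unique.

This paper asks what that random optimum looks like. Two effects compete. Spreading the agents lets each one use a resource that suits it. On the other hand, a resource contributes the \emph{average} valuation of its users to the welfare, so it can pay to reserve most resources for a few outstanding users and crowd everybody else onto one. Both effects change the welfare by a constant as $N\to\infty$, and the winner depends on the distribution. We prove the following.
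\begin{enumerate}
\item The outcome is governed by a number $\Gamma_M$ that does not involve $N$. Suppose the valuations have positive density at their maximum. If $\Gamma_M>0$, only $O(M)$ agents are outside the most loaded resource. This bound is non-asymptotic and has an exponential tail. If $\Gamma_M<0$, a positive fraction of the agents is outside it (Theorem~\ref{thm:main}).
\item For every log-concave distribution function, $\inf_M\Gamma_M>0$. A weaker ageing condition from reliability theory suffices, and the constant in that condition is sharp (Theorem~\ref{thm:ageing} and Section~\ref{sec:examples}).
\item In the condensed phase the other loads are random, and every positive integer occurs with positive limiting probability. The loads, the welfare and the sub-optimality gap are described by one optimization problem on a Poisson process (Theorem~\ref{thm:limit}).
\item For fixed $M$, a density that vanishes at the maximum gives $M-1$ private resources under the ageing condition. A density that diverges there makes every load linear in $N$ (Theorem~\ref{thm:edges}).
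\end{enumerate}
The uniform valuations simulated in \cite{BLK} lie in the condensed phase. With many agents, the optimum of that experiment puts almost everybody on one channel, and this is the weak channel as often as the strong one.

The model is a congestion game with agent-specific utilities \cite{Mil}, and worst-case welfare maximization in such games is studied in \cite{BD}. The closest work is that of Thangaraj and Vaze \cite{TV}, who maximize the same objective online for base-station association. When each user has the same rate at all stations, they observe that the optimum isolates the $M-1$ strongest users and groups the rest. For general rates they combine a matching with one sacrificed station to obtain an approximation. In the first setting there is nothing to gain from spreading, and in the second the crowd is a design choice. In contrast, we describe the exact optimum when both effects are present, and show that it may or may not contain such a crowd.

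Random utilities have mostly been studied when a resource has at most one user. Examples are the random assignment problem \cite{Ald,LW} and the recent analysis of max-min fair allocation in \cite{GL}. We borrow from \cite{Ald} the idea of passing to a Poisson limit. In our problem, however, the loads are themselves optimized, and the main difficulty is to rule out every scale between $M$ and $N$. For this we use the prices of semi-discrete transport \cite{AHA} and a quantitative form of an inequality of Marshall and Proschan \cite{MP,BP}. The word condensation comes from balls-in-boxes models \cite{Jan}, where it describes a typical sample from a weighted distribution rather than an optimizer.

Section~\ref{sec:model} states the model, and Section~\ref{sec:limits} introduces two limit problems. Section~\ref{sec:cond} proves condensation, and Section~\ref{sec:fine} derives the limit laws. Section~\ref{sec:examples} works out examples. Standard inequalities and some technical proofs are collected in the appendix.

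\section{Sharing Congested Resources with Random Utilities}
\label{sec:model}

Let $N\ge M\ge2$. The utility of agent $n$ alone on resource $m$ is
\begin{equation}
U_{n,m,1}=q_m-X_{n,m}.
\end{equation}
The peak rates $q_m\ge1$ are arbitrary constants. The \emph{shortfalls} $X_{n,m}\in[0,1]$ are i.i.d.\ copies of a variable $X$ with continuous distribution function $F$, and $F(t)>0$ for $t>0$. We write
\begin{equation}
\bF\triangleq1-F,\qquad \mu\triangleq\E X,\qquad \bX_m\triangleq\frac1N\sum_{n=1}^N X_{n,m},\qquad
\lambda\triangleq\lim_{t\downarrow0}\frac{F(t)}t ,
\end{equation}
and assume that the last limit exists in $[0,\infty]$. It is the density of the utility at its maximum. If $\lambda>0$, then $a\triangleq\inf_{0<t\le1}F(t)/t$ lies in $(0,1]$, and
\begin{equation}
\label{eq:a}
F(t)\ge\min(at,1),\qquad \bF(t)\le e^{-at}\qquad(t\ge0).
\end{equation}

An allocation $\bm=(m_1,\dots,m_N)$ places a set $A_m$ of $\ell_m$ agents on resource $m$. As in \cite{BLK}, its welfare and the sub-optimality gap are
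\begin{equation}
W(\bm)\triangleq\sum_{n=1}^N\frac{U_{n,m_n,1}}{\ell_{m_n}},\qquad
\rho\triangleq\frac{W^*-W^{**}}{2N},
\end{equation}
where $W^*$ and $W^{**}$ are the two largest welfares. The optimal allocation $\bm^*$ is almost surely unique.

Call an allocation \emph{full} if no resource is empty. The optimum is almost surely full. Otherwise, take a resource with at least two users and move its worst user to an empty resource, which increases the welfare. For a full allocation,
\begin{equation}
W(\bm)=\sum_m q_m-S(\bm),\qquad S(\bm)\triangleq\sum_{m}\frac1{\ell_m}\sum_{n\in A_m}X_{n,m}.
\end{equation}
Thus $\bm^*$ minimizes $S$ over full allocations and does not depend on the peak rates. Let $S^*\triangleq S(\bm^*)$.

The \emph{crowded resource} $d$ of an allocation is its most loaded resource, with ties broken by index. The $k\triangleq N-\ell_d$ agents not on $d$ are the \emph{outsiders}. The optimum has $k^*\ge M-1$ outsiders. Every full allocation satisfies
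\begin{equation}
\label{eq:identity}
N\bigl(S(\bm)-\bX_d\bigr)=\sum_{m\ne d}\frac N{\ell_m}\sum_{n\in A_m}X_{n,m}-\frac N{N-k}\sum_{n\notin A_d}\bigl(X_{n,d}-\bX_d\bigr).
\end{equation}
Keeping only the crowded resource in $S$ also gives
\begin{equation}
\label{eq:crude}
S(\bm)\ge\bX_d-k/N .
\end{equation}

Limits are taken as $N\to\infty$. We write w.h.p.\ for ``with probability tending to one'', $\Rightarrow$ for convergence in distribution, and $o_P$, $O_P$ for orders in probability.

\section{Two Limit Problems}
\label{sec:limits}

Can a positive fraction of the agents profitably leave the crowd? If not, which individuals should leave it? Each question leads to a problem without $N$.

{\bf The fluid problem:} Let $X_1,\dots,X_M$ be i.i.d.\ with law $F$, and let $p$ be a probability vector with positive entries. Define
\begin{equation}
L(p)\triangleq\inf_J\sum_{m}\E[X_m\mid J=m]=\inf_J\E\Bigl[\frac{X_J}{p_J}\Bigr],
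\qquad
\Gamma_M\triangleq\inf_p\frac{L(p)-\mu}{1-\max_mp_m}.
\end{equation}
Here $J$ ranges over random indices with law $p$, which may depend on $X_1,\dots,X_M$. The value $L(p)$ is the least shortfall of an infinite population split in proportions $p$, while a single crowd has shortfall $\mu$. So $\Gamma_M$ is the least cost of leaving the crowd, per unit of departing mass.

We have
\begin{equation}
\label{eq:mono}
\Gamma_2\ge\Gamma_3\ge\cdots .
\end{equation}
To see this, start from $J$ and send the agent to a new resource whenever $X_{M+1}\le t$. This adds at most $t$ to the shortfall. Now let $t\downarrow0$.

{\bf The Poisson problem:} Suppose $0<\lambda<\infty$. Let $x_1<x_2<\cdots$ be a Poisson process of rate $\lambda$ on $(0,\infty)$. Independently, let $y_1,y_2,\dots$ be i.i.d.\ copies of $X-\mu$. For a finite nonempty set $B$ of indices put
\begin{equation}
\varphi(B)\triangleq\frac1{|B|}\sum_{i\in B}x_i-\sum_{i\in B}y_i,\qquad v_j\triangleq\min_{|B|=j}\varphi(B).
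\end{equation}
The first term is the scaled shortfall of a lightly loaded resource. The second is the benefit of removing its users from the crowd. Since $|y_i|\le1$,
\begin{equation}
\label{eq:window}
\varphi(B)\ge\frac{\max_{i\in B}x_i}{|B|}-|B| .
\end{equation}
Let $V$ be the minimum of $\varphi$, let $K$ be the size of the minimizing set, and let $V+\Delta$ be the second smallest value. Lemma~\ref{lem:poisson} shows that these exist when $\Gamma_2>0$.

For $m\ne d$, define $\varphi^{d,m}$ and $v^{d,m}_j$ in the same way from the $N$ points $(NX_{n,m},\,X_{n,d}-\mu)$. They also satisfy \eqref{eq:window}. By \eqref{eq:identity},
\begin{equation}
\label{eq:decouple}
\Bigl|N\bigl(S(\bm)-\bX_d\bigr)-\sum_{m\ne d}\varphi^{d,m}(A_m)\Bigr|\le k\Bigl(\frac k{N-k}+|\bX_d-\mu|\Bigr).
\end{equation}

\section{Condensation Analysis of the Optimal Allocation}
\label{sec:cond}

We state the main theorem first and deduce it from the lemmas that follow. We then show when its hypothesis holds.

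\begin{theorem}
\label{thm:main}
(a) Suppose $\lambda>0$ and $\Gamma_M\ge\gamma>0$. There are $c,C>0$, depending only on $a$ and $\gamma$, such that for all $N\ge M$,
\begin{equation}
\PP(k^*\ge u)\le e^{-cu}\qquad\text{for all }u\ge CM .
\end{equation}
(b) If $M$ is fixed and $\Gamma_M<0$, there is $\delta>0$ such that $k^*\ge\delta N$ w.h.p.
\end{theorem}

\begin{proof}
(a) Take $C\ge\max(2,C_1,8/\gamma)$, with $C_1$ from Lemma~\ref{lem:all}. We may assume $N\ge2M$, since otherwise $k^*<u$. Suppose that $k^*\ge u$ and that the event of Lemma~\ref{lem:all} holds. Let $d$ be the crowded resource of $\bm^*$. Comparison with the allocation of Lemma~\ref{lem:greedy} gives
\[
\gamma u/2\le N(S^*-\bX_d)\le2M+G_d ,
\]
so $G_d\ge\gamma u/4$. Markov's inequality and a union bound over $d$ yield
\[
\PP(k^*\ge u)\le e^{-c_0u/4}+M2^Me^{-a\gamma u/16}.
\]
This is at most $e^{-cu}$ after enlarging $C$.

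(b) Choose $p$, $J$ and $\delta>0$ with $\E[X_J/p_J]=\mu-2\delta$, and apply the rule $J$ independently to each agent. The law of large numbers gives $S^*\le\mu-2\delta+o_P(1)$. By \eqref{eq:crude}, $k^*/N\ge2\delta-o_P(1)$.
\end{proof}

\begin{lemma}
\label{lem:greedy}
Let $N\ge2M$. For every $d$ there is a full allocation with $N(S-\bX_d)\le2M+G_d$, where $\E e^{aG_d/4}\le2^M$ if $\lambda>0$. For fixed $M$ and any $\lambda$, $S^*\le\mu+o_P(1)$.
\end{lemma}

\begin{proof}
Go through the resources $m\ne d$ in order. Give each the unassigned agent with the least $X_{n,m}$, and put all remaining agents on $d$. Let $G_d$ be $N$ times the sum of the $M-1$ chosen shortfalls. The average on $d$ is at most $N\bX_d/(N-M+1)\le\bX_d+2M/N$.

Given the earlier choices, each chosen shortfall is a minimum of at least $N/2$ fresh samples, so it is $o_P(1)$. If $\lambda>0$, it exceeds $t/N$ with conditional probability at most $e^{-at/2}$. Each step therefore contributes a factor of at most $2$ to $\E e^{aG_d/4}$.
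\end{proof}

\begin{lemma}
\label{lem:all}
Under the hypotheses of Theorem~\ref{thm:main}(a), there are $c_0,C_1>0$, depending only on $a$ and $\gamma$, with the following property. For $u\ge C_1M$, with probability at least $1-e^{-c_0u/4}$, every full allocation with $k\ge u$ satisfies
\begin{equation}
\label{eq:penalty}
N\bigl(S(\bm)-\bX_d\bigr)\ge\gamma k/2 .
\end{equation}
\end{lemma}

\begin{proof}
For $k\ge2M$, the number of positive load vectors with $k$ outsiders is at most
\[
M\binom{k-1}{M-2}\le(2ek/M)^M .
\]
With $c_0$ from Lemma~\ref{lem:one}, this is at most $e^{c_0k/2}$ when $k\ge C_1M$ and $C_1$ is large. By that lemma, the failure probability is at most $\sum_{k\ge u}e^{-c_0k/2}$. Enlarging $C_1$ makes this at most $e^{-c_0u/4}$.
\end{proof}

The next lemma is the central estimate. Its exponent is proportional to $k$ even when $k\ll\sqrt N$, where the fluctuations of $NS$ are much larger than $k$. Its constant does not depend on $M$ or on the loads.

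\begin{lemma}
\label{lem:one}
Under the hypotheses of Theorem~\ref{thm:main}(a), fix a positive load vector with crowded resource $d$ and $k$ outsiders. With probability at least $1-e^{-c_0k}$, all allocations with these loads satisfy \eqref{eq:penalty}. Here $c_0=a^2\gamma^2/(432+4a\gamma)$.
\end{lemma}

\begin{proof}
Put $p_m=\ell_m/N$ and $s=k/N=1-p_d$.

\emph{Prices.} For $\theta\in\mathbb R^M$ let
\[
Y_m=X_m/p_m+\theta_m,\qquad Z=\min_mY_m,\qquad J=\arg\min_mY_m .
\]
Ties have probability zero, so $\E Z$ is differentiable in $\theta$, with partial derivatives $\PP(J=m)$. On the hyperplane $\sum_mp_m\theta_m=0$ it tends to $-\infty$ as $|\theta|\to\infty$. Fix a maximizer $\theta$ on this hyperplane. The gradient there is parallel to $p$ and its entries sum to one. Hence $J$ has law $p$, and
\begin{equation}
\label{eq:mean}
\E Z=\E[X_J/p_J]\ge L(p)\ge\mu+\gamma s .
\end{equation}
Let $Z_n$ be $Z$ evaluated on the shortfalls of agent $n$. Every allocation with the given loads satisfies
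\begin{equation}
\label{eq:dual}
N\bigl(S(\bm)-\bX_d\bigr)=\sum_n\Bigl(\frac{X_{n,m_n}}{p_{m_n}}+\theta_{m_n}-X_{n,d}\Bigr)\ge\sum_n(Z_n-X_{n,d}).
\end{equation}
The right side does not depend on the allocation. By \eqref{eq:mean} it is an i.i.d.\ sum with mean at least $\gamma k$.

\emph{A lower bound on the summands.} If $s<1/2$, put $z=\theta_d$, so that $\PP(Z\ge z)\ge\PP(J=d)>1/2$. If $s\ge1/2$, choose $z$ with $\PP(Z\ge z)=2/3$. In both cases, independence gives
\[
p_m\ge\PP(Y_m<z)\,\PP\Bigl(\min_{i\ne m}Y_i\ge z\Bigr)\ge F\bigl(p_m(z-\theta_m)\bigr)\,\PP(Z\ge z).
\]
When $p_m\le1/2$, it follows that $F(p_m(z-\theta_m))<2p_m\le1$, and \eqref{eq:a} gives $\theta_m\ge z-2/a$. If $p_m>1/2$, then $m=d$ and $\theta_m=z$. Therefore
\begin{equation}
\label{eq:xi}
\xi\triangleq Z-z-X_d\ge-1-2/a\ge-3/a .
\end{equation}

\emph{The second moment.} Suppose $s<1/2$. On the event $J=d$ we have $\xi=X_ds/p_d\in[0,2s]$. The complementary event has probability $s$, and on it $-3/a\le\xi\le Y_d-z\le2$. So $\E\xi^2\le4s^2+9s/a^2$.

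Suppose $s\ge1/2$, and let $I=\{m:\theta_m<z\}$. The event $Z<z$ implies $J\in I$, so $\sum_{m\in I}p_m\ge1/3$. For $t\ge0$,
\[
\PP(Z>z+t)\le\prod_{m\in I}\bF(p_mt)\le e^{-at/3}.
\]
With \eqref{eq:xi}, this gives $\E\xi^2\le9/a^2+18/a^2$.

In both cases $N\E\xi^2\le54k/a^2$. Apply Bernstein's inequality \eqref{eq:bern} to \eqref{eq:dual}, with deviation $\gamma k/2$ and $b=3/a$.
\end{proof}

We now turn to the sign of $\Gamma_M$. The shortfall is \emph{new better than used in expectation} (NBUE) if
\begin{equation}
\label{eq:nbue}
\E[X-t\mid X>t]\le\mu\qquad\text{whenever }t\ge0\text{ and }\bF(t)>0 .
\end{equation}

\begin{theorem}
\label{thm:ageing}
If $X$ is NBUE and $\lambda\mu<1$, then $\inf_M\Gamma_M>0$. Both conditions hold if the distribution function of the utilities is log-concave. If $\lambda\mu>1$, then $\Gamma_M<0$ for all large $M$.
\end{theorem}

\begin{proof}
Since $L(p)\ge\E\min_m(X_m/p_m)$, the first claim follows from Lemma~\ref{lem:MP}.

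The utility on resource $m$ has distribution function $u\mapsto\bF(q_m-u)$. If this is log-concave, then $-\ln\bF$ is convex and vanishes at $0$. Hence $\bF(t+u)\le\bF(t)\bF(u)$ for $t,u\ge0$, and integrating over $u$ gives \eqref{eq:nbue}. Convexity also gives $\lambda<\infty$ and $\bF(t)\le e^{-\lambda t}$. Since $X\le1$, we get $\lambda\mu\le1-e^{-\lambda}<1$.

For the last claim take $p$ uniform and $J=\arg\min_mX_m$. By \eqref{eq:a} and dominated convergence,
\[
L(p)\le\int_0^\infty\bF(t/M)^M\,dt\longrightarrow1/\lambda<\mu\qquad(M\to\infty).\qedhere
\]
\end{proof}

With $\gamma=0$, the following is the classical bound on the mean life of a series system \cite{MP,BP}. We need a remainder that is linear in $1-\max_m p_m$ and uniform in $M$.

\begin{lemma}
\label{lem:MP}
If $X$ is NBUE and $\lambda\mu<1$, there is $\gamma>0$ such that, for all $M$ and $p$,
\[
\E\min_m(X_m/p_m)\ge\mu+\gamma\,(1-\max_mp_m).
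\]
\end{lemma}

\begin{proof}
Let $R(t)=\mu^{-1}\int_t^\infty\bF(u)\,du$. Then $R(0)=1$, and \eqref{eq:nbue} says that $R\le\bF$. Integrating the derivative of $\prod_mR(p_mt)$ gives
\[
\mu=\sum_mp_m\int_0^\infty\bF(p_mt)\prod_{i\ne m}R(p_it)\,dt .
\]
Since $\E\min_m(X_m/p_m)=\int_0^\infty\prod_i\bF(p_it)\,dt$, we obtain
\begin{equation}
\label{eq:MP}
\E\min_m\frac{X_m}{p_m}-\mu=\sum_mp_m\int_0^\infty\bF(p_mt)\Bigl[\prod_{i\ne m}\bF(p_it)-\prod_{i\ne m}R(p_it)\Bigr]dt .
\end{equation}
All integrands are nonnegative.

Near zero, $\ln\bF(t)=-\lambda t+o(t)$ and $\ln R(t)=-t/\mu+o(t)$. As $\lambda<1/\mu$, there are $\beta,t_0>0$ with $\bF(t)\ge e^{\beta t}R(t)$ and $R(t)\ge e^{-2t/\mu}$ on $[0,t_0]$. On that interval the $m$th integrand in \eqref{eq:MP} is at least
\[
\bigl(e^{\beta(1-p_m)t}-1\bigr)\prod_iR(p_it)\ge\beta\,(1-\max_ip_i)\,t\,e^{-2t/\mu}.
\]
Take $\gamma=\beta\int_0^{t_0}te^{-2t/\mu}dt$.
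\end{proof}

The exponential law, although unbounded, explains the threshold. For exponential shortfalls, $\arg\min_m(X_m/p_m)$ has law $p$ and the minimum has mean $\mu$. Hence $L(p)=\mu$ for every $p$, and the two effects described in Section~\ref{sec:intro} cancel exactly.

\section{Loads, Welfare and the Sub-optimality Gap}
\label{sec:fine}

Let $(V_i,K_i,\Delta_i)$, $i\ge1$, be independent copies of $(V,K,\Delta)$.

\begin{theorem}
\label{thm:limit}
Suppose $0<\lambda<\infty$.

(a) Let $M$ be fixed and $\Gamma_M>0$. W.h.p.\ the crowded resource $d$ of $\bm^*$ is the one with the least $\bX_m$. Jointly,
\begin{equation}
(\ell_m)_{m\ne d}\Rightarrow(K_1,\dots,K_{M-1}),\qquad
N\bigl(S^*-\min_m\bX_m\bigr)\Rightarrow\sum_{i<M}V_i,\qquad
2N^2\rho\Rightarrow\min_{i<M}\Delta_i .
\end{equation}

(b) Let $M\to\infty$ with $M/N\to0$, and suppose $\inf_M\Gamma_M>0$. For each $j\ge1$, the fraction of resources with load $j$ in $\bm^*$ converges in probability to $\PP(K=j)$. Moreover,
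\begin{equation}
\label{eq:welfare}
W^*=\sum_mq_m-\min_m\bX_m-\frac MN\bigl(\E V+o_P(1)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $\gamma=\Gamma_M$ in (a) and $\gamma=\inf_M\Gamma_M$ in (b). By Hoeffding's inequality, $\max_m|\bX_m-\mu|=o_P(1)$. So the error in \eqref{eq:decouple} is $o_P(M)$, uniformly over allocations with $k=O(M)$.

(a) Fix $h>0$ and an integer $r>\max(C_1M,2h/\gamma)$. Call a full allocation \emph{good} if $N(S-\min_m\bX_m)\le h$. By Lemma~\ref{lem:all}, outside an event of probability at most $e^{-c_0r/4}$, every good allocation has $k<r$. W.h.p.\ the error in \eqref{eq:decouple} is at most $1$ whenever $k<r$. On these events, \eqref{eq:window} shows that a good allocation satisfies
\begin{equation}
\label{eq:good}
N\bigl(\bX_d-\min_m\bX_m\bigr)\le h+r+1,\qquad
NX_{n,m}\le D\triangleq r(h+r+1)\quad(n\in A_m,\ m\ne d).
\end{equation}
By the central limit theorem, $N|\bX_m-\bX_{m'}|\to\infty$ in probability for $m\ne m'$. So w.h.p.\ the first inequality in \eqref{eq:good} forces $d=d_0\triangleq\arg\min_m\bX_m$.

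Next we show that selecting $d_0$ does not bias the relevant agents. Call agent $n$ \emph{special} if $NX_{n,m}\le D$ for some $m$. There are $O_P(1)$ special agents, and w.h.p.\ none is special for two resources. Let $d_1$ minimize the column sum over the non-special agents. Then $d_1=d_0$ w.h.p. Given the special agents and their shortfalls, $d_1$ is uniform by symmetry, so it is independent of them.

For a deterministic $d$, Poisson approximation of the multinomial distribution shows that the point sets
\[
\bigl\{(NX_{n,m},\,X_{n,d}-\mu):NX_{n,m}\le D\bigr\},\qquad m\ne d,
\]
converge to $M-1$ independent copies of $\{(x_i,y_i):x_i\le D\}$. By the previous paragraph this also holds for $d=d_0$.

Consider the finite family of tuples $(B_m)_{m\ne d_0}$ of nonempty subsets of these point sets, with total size less than $r$. On the events above, each tuple defines an allocation, and every good allocation is among them. By \eqref{eq:decouple}, the values $N(S-\bX_{d_0})$ on this family converge jointly to the corresponding sums of $\varphi$.

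In the unrestricted limit problem, the two smallest sums are $\sum_iV_i$ and $\sum_iV_i+\min_i\Delta_i$. By Lemma~\ref{lem:poisson}, if $h$ and then $r$ are large, the following holds with probability arbitrarily close to one: both sums are below $h-1$, both are attained in the family, and the minimizer is unique. This proves the limits for the best two full allocations. An allocation that is not full has welfare at most $\sum_mq_m-1$. Since $\min_m\bX_m\to\mu<1$, w.h.p.\ it is not second best.

(b) For an integer $r\ge2$ put
\[
V^{d,m}_r\triangleq\min\bigl(r,v^{d,m}_1,\dots,v^{d,m}_r\bigr)\in[-r,r].
\]
Call a random quantity $E_{N,r}$ \emph{negligible} if, for every $\varepsilon>0$,
\[
\lim_{r\to\infty}\limsup_{N\to\infty}\PP(|E_{N,r}|>\varepsilon M)=0 .
\]
The variable $\min(r,v_1,\dots,v_r)$ tends to $V$ and is bounded in absolute value by the integrable variable $|V|+x_1+1$. Hence, by Lemma~\ref{lem:local},
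\begin{equation}
\label{eq:lln}
\max_d\Bigl|\sum_{m\ne d}V^{d,m}_r-M\,\E V\Bigr|\quad\text{is negligible.}
\end{equation}

Let $d$ and $A_m$ refer to $\bm^*$. Put $H=\{m\ne d:\ell_m>r\}$ and $e_m=\varphi^{d,m}(A_m)-V^{d,m}_r$ for $m\ne d$. By Theorem~\ref{thm:main}, $k^*\le CM$ w.h.p. We have three facts:
\begin{itemize}
\item $\sum_{m\ne d}e_m$ is bounded above by a negligible quantity, by \eqref{eq:decouple} and Lemma~\ref{lem:construct};
\item $\sum_{m\in H}e_m$ is bounded below by a negligible quantity, by Lemma~\ref{lem:heavy};
\item $e_m\ge0$ for $m\notin H$, by definition.
\end{itemize}
Therefore both $\sum_{m\ne d}e_m$ and $\sum_{m\notin H\cup\{d\}}e_m$ are negligible.

The first of these, with \eqref{eq:decouple} and \eqref{eq:lln}, gives $N(S^*-\bX_d)=M\E V+o_P(M)$. This bounds $N(S^*-\min_m\bX_m)$ from below. Lemma~\ref{lem:construct} and \eqref{eq:lln}, applied to the resource with the least $\bX_m$, give the matching upper bound. This proves \eqref{eq:welfare}.

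For the loads, fix $j$ and $\eta>0$. For $r\ge j$ consider the open set
\[
O=\bigl\{w\in\mathbb R^r:\ w_j+\eta<\min(r,\min_{i\ne j}w_i)\bigr\}.
\]
If $m\notin H\cup\{d\}$, $(v_i^{d,m})_{i\le r}\in O$ and $\ell_m\ne j$, then $e_m>\eta$. The number of such $m$ is therefore negligible, and so is $|H|\le k^*/r$. Also
\[
\liminf_{r\to\infty}\PP\bigl((v_i)_{i\le r}\in O\bigr)\ge\PP(K=j,\ \Delta>\eta).
\]
Apply Lemma~\ref{lem:local} to continuous functions increasing to the indicator of $O$, and let $r\to\infty$ and then $\eta\downarrow0$. The fraction of resources with load $j$ is thus at least $\PP(K=j)-o_P(1)$. These probabilities sum to one over $j$, so each fraction converges to its lower bound.
\end{proof}

\begin{lemma}
\label{lem:construct}
In the setting of Theorem~\ref{thm:limit}(b), there is a negligible $E_{N,r}$ such that, for all $d$ simultaneously,
\[
N(S^*-\bX_d)\le\sum_{m\ne d}V_r^{d,m}+E_{N,r}.
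\]
\end{lemma}

\begin{proof}
Call $n$ a \emph{candidate} for $m$ if $NX_{n,m}\le2r^2$. Call $m$ \emph{regular} if $N\min_nX_{n,m}<r-1$ and none of its candidates is a candidate for another resource. For fixed $r$, a resource is irregular with probability at most
\[
\bF\bigl((r-1)/N\bigr)^N+NM\,F(2r^2/N)^2=e^{-\lambda(r-1)}+o(1).
\]
If $m$ is regular, then $V^{d,m}_r<r$ for every $d\ne m$. By \eqref{eq:window}, this value is attained by a set of at most $r$ candidates for $m$. For a given $d$ these sets are disjoint.

Serve the irregular resources in order, giving each its best unused agent among those who are candidates for no resource. This step does not depend on $d$. W.h.p.\ there are at most $N/4$ candidates, so at least $N/2$ agents are available at each step.

Condition on the candidates and their shortfalls. The shortfalls of the other agents are i.i.d., and for large $N$ their distribution function is at least $at-3\lambda r^2/N$ on $[0,1]$. So the agent $n$ chosen for $m$ has conditional mean of $NX_{n,m}$ at most $(3\lambda r^2+2)/a$. Also
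\[
\varphi^{d,m}(\{n\})-V_r^{d,m}\le NX_{n,m}+1+r .
\]
On the event that there are at most $N/4$ candidates, the sum of the right side over irregular resources has expectation at most $O(r^2)\,(e^{-\lambda(r-1)}+o(1))M$. By Markov's inequality this sum is negligible.

For each $d$, use these sets on the resources $m\ne d$ and put everybody else on $d$. There are at most $rM$ outsiders, so \eqref{eq:decouple} completes the proof.
\end{proof}

\begin{lemma}
\label{lem:heavy}
In the proof of Theorem~\ref{thm:limit}(b), $\sum_{m\in H}e_m$ is bounded below by a negligible quantity.
\end{lemma}

\begin{proof}
Work on the event $k^*\le CM$, so that $|H|\le CM/r$. We have $V_r^{d,m}\le1+N\min_nX_{n,m}$. The right side does not depend on $d$, and it has a bounded second moment by \eqref{eq:a}. By the Cauchy--Schwarz inequality, its sum over $H$ is $O_P(M/\sqrt r)$, uniformly in $r$. This is negligible.

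It remains to show that, for each $\varepsilon>0$ and all large $r$, w.h.p.\ $\sum_{m\in H}\varphi^{d,m}(A_m)\ge-\varepsilon M$. Let $j=\sum_{m\in H}\ell_m$. If $j<\varepsilon M$, this follows from \eqref{eq:window}.

Otherwise, keep the sets $A_m$ for $m\in H$ and put all other agents on $d$. This is a full allocation of the resources $H\cup\{d\}$, with $j$ outsiders. By \eqref{eq:mono}, Lemma~\ref{lem:one} applies to each deterministic choice of $d$, $H$ and $(\ell_m)_{m\in H}$, and fails with probability at most $e^{-c_0\varepsilon M}$. The number of choices is at most
\[
M\sum_{i\le CM/r}\binom Mi\binom{\lfloor CM\rfloor}i\le\exp\Bigl(O\Bigl(\frac{M\ln r}r\Bigr)+o(M)\Bigr).
\]
For large $r$ the union bound tends to zero. Then \eqref{eq:penalty} and \eqref{eq:decouple} give $\sum_{m\in H}\varphi^{d,m}(A_m)\ge\gamma j/2-o_P(M)$, which is positive w.h.p.
\end{proof}

The next two lemmas are proved in the appendix.

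\begin{lemma}
\label{lem:local}
Let $0<\lambda<\infty$ and fix $r$. For $m\ne d$, $(v_j^{d,m})_{j\le r}\Rightarrow(v_j)_{j\le r}$. If also $M\to\infty$, then for every bounded continuous $g$,
\[
\max_d\Bigl|\frac1{M-1}\sum_{m\ne d}g\bigl(v^{d,m}_1,\dots,v^{d,m}_r\bigr)-\E g(v_1,\dots,v_r)\Bigr|=o_P(1).
\]
\end{lemma}

\begin{lemma}
\label{lem:poisson}
Let $0<\lambda<\infty$ and $\Gamma_2>0$. Almost surely, $\varphi$ is injective and has finite sublevel sets, so $V$ and $K$ exist and $0<\Delta<\infty$. Moreover, $\E|V|<\infty$ and $\PP(K=j)>0$ for every $j\ge1$.
\end{lemma}

The last assertion shows that a matching together with a crowd, as in \cite{TV}, misses the exact optimum with probability bounded away from zero. In the setting of Theorem~\ref{thm:limit}(b) it misses it w.h.p. The extreme values of $\lambda$ behave differently, as the following theorem shows. Its proof is also in the appendix.

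\begin{theorem}
\label{thm:edges}
Let $M$ be fixed.

(a) Suppose $X$ is NBUE and has a density $f$ with $f(t)\to0$ as $t\downarrow0$. Then w.h.p.\ each resource other than the crowded one has a single user in $\bm^*$, namely the agent who values it most.

(b) If $\lambda=\infty$, there is $\delta>0$ such that w.h.p.\ every load of $\bm^*$ is at least $\delta N$.
\end{theorem}

\section{Examples}
\label{sec:examples}

{\bf Uniform utilities:} The random experiment of \cite{BLK} has four agents and two channels, with utilities uniform on $[0.8,1]$ and on $[0,0.2]$. After scaling by $5$, this is our model with $q=(5,1)$ and $F$ uniform, so $\lambda=1$ and $\mu=1/2$. Theorems~\ref{thm:main}(a) and \ref{thm:limit} apply to this $F$ for every $M$. As $N$ grows, all but $O_P(1)$ agents share one channel. By symmetry, it is the weak channel with probability tending to $1/2$.

For fixed $M$ the optimal shortfall tends to $1/2$. Sending every agent to its least shortfall balances the loads and gives $M/(M+1)$. When all $q_m=1$, the optimum therefore gains less than $1/2$ in total welfare over this balanced rule. In exchange, the average utility of an agent in the crowd is about $1/(2N)$, against about $M^2/((M+1)N)$ under the balanced rule.

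Theorem~\ref{thm:limit}(a) also evaluates the instance parameter in the analysis of \cite{BLK}. Their bound on the utility estimation error in epoch $j$ has an exponent proportional to $j^2\rho^2/N^2$ \cite[proof of Lemma IV.5]{BLK}. Since $\rho$ is of order $N^{-2}$, that bound needs at least order $N^3$ epochs to become informative at a fixed noise level.

{\bf Beta utilities:} Let the utilities have density proportional to $u^{\alpha-1}(1-u)^{\beta-1}$ on $[0,1]$. For $\beta\ge1$ the distribution function is log-concave, because the density is log-concave if $\alpha\ge1$ and decreasing if $\alpha<1$ \cite{BB}. For every $\alpha>0$ and every fixed $M$ we obtain the full phase diagram.
\begin{center}
\begin{tabular}{c|c|l}
 & $\lambda$ & Loads of the optimal allocation\\ \hline
$\beta>1$ & $0$ & one crowd and $M-1$ private resources\\
$\beta=1$ & $\alpha$ & one crowd and $M-1$ loads that are i.i.d.\ in the limit\\
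$\beta<1$ & $\infty$ & every load is of order $N$
\end{tabular}
\end{center}
For $\alpha=1$ and $\beta<1$, the shortfall has a decreasing density and mean $\beta/(\beta+1)$. Hence
\[
\E[X-t\mid X>t]\le\frac12=\frac{\beta+1}{2\beta}\,\mu .
\]
Letting $\beta\uparrow1$ shows that condensation can fail under \eqref{eq:nbue} with $\mu$ replaced by $(1+\varepsilon)\mu$, for any $\varepsilon>0$.

{\bf A transition with smooth densities:} Suppose the hazard rate $f/\bF$ is continuous on $[0,1)$, first nonincreasing and then nondecreasing. If $\lambda\mu<1$, then, with $R$ as in Lemma~\ref{lem:MP}, the derivative
\[
(\bF-R)'=\bF\,\bigl(1/\mu-f/\bF\bigr)
\]
is first nonnegative and then nonpositive. Since $\bF-R$ vanishes at $0$ and $1$, it is nonnegative, and $X$ is NBUE. This is a familiar property of bathtub hazard rates. In this class, Theorem~\ref{thm:ageing} places the transition exactly at $\lambda\mu=1$.

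For instance, let $X=(e^{\kappa\zeta}-1)/(e^\kappa-1)$ with $\zeta$ uniform on $[0,1]$ and $\kappa>0$. The reciprocal of the hazard rate is concave, and $\lambda\mu=(e^\kappa-1-\kappa)/\kappa^2$. Let $\kappa_c\approx1.793$ be the positive root of $e^\kappa=1+\kappa+\kappa^2$. For $\kappa<\kappa_c$ the optimum condenses for every $M$. For $\kappa>\kappa_c$ and every sufficiently large fixed $M$, a positive fraction of the agents is outside the most loaded resource.

\section{Conclusions}

We described the allocation that welfare-maximizing learners aim for in heavily congested time-sharing systems. For a broad class of random valuations it consists of one crowd and $O(M)$ outsiders. The sign of $\Gamma_M$ separates this phase from one with linearly many outsiders. In the condensed phase, a Poisson problem gives the remaining loads, the welfare and, for fixed $M$, the sub-optimality gap. A designer who wants the resources to be shared evenly therefore cannot rely on the sum of utilities alone.

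We have not treated the boundary case $\Gamma_M=0$, or the limit laws when $M$ is proportional to $N$. In the latter regime Theorem~\ref{thm:main}(a) still holds, but the resources compete for the same agents and no longer decouple.

\appendix

\subsection{Concentration inequalities}

Let $\xi_1,\dots,\xi_N$ be i.i.d.\ and let $x>0$. If $\xi_1\ge-b$ with $b>0$, the one-sided Bernstein inequality \cite[Chapter 2]{Wai} states that
\begin{equation}
\label{eq:bern}
\PP\Bigl(\sum_n(\xi_n-\E\xi_n)\le-x\Bigr)\le\exp\Bigl(-\frac{x^2}{2N\E\xi_1^2+2bx/3}\Bigr).
\end{equation}
If $\xi_1$ lies in an interval of length $b$, Hoeffding's inequality bounds the probability of a deviation of size $x$ in either direction by $2\exp(-2x^2/(Nb^2))$. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{Mas} states that the empirical distribution function is at uniform distance more than $x$ from the true one with probability at most $2e^{-2Nx^2}$.

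\subsection{Proof of Lemma \ref{lem:local}}

Call a column of $(X_{n,m})$ \emph{typical} if its empirical distribution function is within $N^{-1/3}$ of $F$. By the DKW inequality, w.h.p.\ all $M\le N$ columns are typical.

Fix any sequence of typical values for column $d$, and sort the agents by column $m$. The sorting permutation is uniform and independent of the sorted values. Since $F(t)\sim\lambda t$, for every fixed $I$ the first $I$ pairs $(NX_{n,m},X_{n,d}-\mu)$ converge in law to $(x_i,y_i)_{i\le I}$.

In both the finite and the limit problem, $v_j\le x_r+r$ for $j\le r$, where $x_r$ is the $r$th smallest first coordinate. By \eqref{eq:window}, the minimizing sets use only points with first coordinate at most $r(x_r+2r)$. When $I$ is large, these are among the first $I$ points with probability close to one. A minimum over subsets of the first $I$ points is a continuous function of those points.

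Hence the conditional law of $(v_j^{d,m})_{j\le r}$ converges to the law of $(v_j)_{j\le r}$. The sequence of typical columns was arbitrary, so the conditional mean of $g$ converges uniformly over typical columns. This gives the first claim.

Given column $d$, the vectors $(v_j^{d,m})_{j\le r}$, $m\ne d$, are i.i.d. By Hoeffding's inequality, the average of $g$ deviates from its conditional mean by a fixed amount with probability $e^{-\Omega(M)}$. A union bound over $d$ gives the second claim. \qed

\subsection{Proof of Lemma \ref{lem:poisson}}

Put $\gamma=\Gamma_2$. Apply Lemma~\ref{lem:one} to two resources with loads $(N-j,j)$, and let $N\to\infty$. By \eqref{eq:decouple} and Lemma~\ref{lem:local},
\begin{equation}
\label{eq:vj}
\PP(v_j<\gamma j/4)\le e^{-c_0j}.
\end{equation}
The Borel--Cantelli lemma gives $v_j\to\infty$ almost surely. With \eqref{eq:window}, this shows that all sublevel sets are finite.

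For $B\ne B'$ and given marks $y_i$, the difference $\varphi(B)-\varphi(B')$ is a nonconstant affine function of finitely many $x_i$. These have a joint density, so $\varphi$ is almost surely injective.

We have $V\le x_1+1$. Since $v_i\ge-i$, \eqref{eq:vj} gives $\PP(V<-j)\le\sum_{i>j}e^{-c_0i}$. Hence $V$ is integrable.

Finally, fix $j$ and choose $\eta\in(0,1)$ with $\PP(y_1>\eta)>0$. With positive probability, exactly $j$ points lie in $[0,\eta/2]$ and all their marks exceed $\eta$. By \eqref{eq:vj}, for large $r\ge j$ this event still has positive probability when we also require $v_i\ge0$ for all $i>r$.

Delete all points in $(\eta/2,r^2]$, and consider what remains on that event. Sets of more than $r$ points still have $\varphi\ge0$. So do sets of at most $r$ points that include a point beyond $r^2$, by \eqref{eq:window}. Among the first $j$ points, singletons have $\varphi<0$, and adding a point strictly decreases $\varphi$. So the minimizer consists of exactly these $j$ points.

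The process after deletion has the law of the original process conditioned to have no point in $(\eta/2,r^2]$. That condition has positive probability, so $\PP(K=j)>0$. \qed

\subsection{Proof of Theorem \ref{thm:edges}}

(a) A full allocation with loads $Np$ satisfies $S\ge N^{-1}\sum_n\min_m(X_{n,m}/p_m)$. The summands lie in $[0,M]$, and there are at most $N^M$ load vectors. Since $\lambda=0$, Lemma~\ref{lem:MP} and Hoeffding's inequality give
\[
S^*\ge\mu+\gamma k^*/N-o_P(1).
\]
By Lemma~\ref{lem:greedy}, $k^*=o_P(N)$. Hence the $k^*+1$ smallest entries of every column lie in an interval $[0,o_P(1)]$. Let $\varepsilon_N=o_P(1)$ be the supremum of $f$ on that interval.

Let $X_{(i),m}$ be the order statistics of column $m$, and put
\[
w=\min_m\ \min_{2\le i\le N}\frac{N\bigl(F(X_{(i),m})-F(X_{(1),m})\bigr)}{i-1}.
\]
Uniform order statistics are normalized partial sums of i.i.d.\ exponential variables. The infimum of the running averages of such variables is almost surely positive, so $1/w=O_P(1)$. For $i\le k^*+1$,
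\begin{equation}
\label{eq:spacing}
N\bigl(X_{(i),m}-X_{(1),m}\bigr)\ge w(i-1)/\varepsilon_N .
\end{equation}

Call $m\ne d$ \emph{wrong} if, in $\bm^*$, it is not used by its best agent alone. By \eqref{eq:spacing}, the average on a wrong resource exceeds $X_{(1),m}$ by at least $w\ell_m/(4N\varepsilon_N)$. Let $j$ be the total load of the wrong resources, so that $k^*\le j+M$.

W.h.p.\ the best agents of the columns are distinct. Let $\bm'$ give each $m\ne d$ its best agent and put the rest on $d$. When $k\le N/2$, the last term of \eqref{eq:identity} is at most $2k$ in absolute value. Therefore
\[
0\ge N\bigl(S^*-S(\bm')\bigr)\ge\frac{wj}{4\varepsilon_N}-2j-4M .
\]
Since $w/\varepsilon_N\to\infty$ in probability, $j=0$ w.h.p.

(b) Choose $\eta\in(0,1)$ with $\pi\triangleq\PP(X\ge\mu+2\eta)>0$. Since $\lambda=\infty$, there is $t\in(0,1)$ with
\[
\eta\pi^{M-1}F(t)\ge4t,\qquad F(t)\le1/(4M).
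\]
Put $\delta=t/(2M+2)$ and
\[
B_m=\{n:\ X_{n,m}\le t,\ \ X_{n,i}\ge\mu+2\eta\text{ for all }i\ne m\}.
\]
W.h.p.\ $3tN/\eta\le|B_m|\le N/(2M)$ for all $m$. By Lemma~\ref{lem:greedy}, w.h.p.\ $S^*\le\mu+\eta$, so every resource has average shortfall at most $\mu+\eta$ in $\bm^*$.

On these events, suppose that $\ell_m<\delta N$. Then $m\ne d$. Give resource $m$ to $B_m$, and move $A_m\setminus B_m$ to $d$. We account for the change in three steps.

First remove $B_m$ from the resources $i\ne m$. Each removed agent exceeds the average of its resource by at least $\eta$, so no resource is emptied. The sum of the averages falls by at least $\eta|B_m\setminus A_m|/N\ge3t-\delta$.

Next, $d$ still has at least $N/(2M)$ users. Adding $A_m\setminus B_m$ raises its average by at most $2M\delta$.

Finally, the new average on $m$ is at most $t$. In total, $S$ changes by at most $-2t+(2M+1)\delta<0$, which contradicts optimality. \qed

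\end{document}
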